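# A One-Step Proof That Adaptive Social Learning Tracks Rare Transition Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—In adaptive social learning (ASL), networked agents discount old evidence at a rate $\delta$ in order to follow a changing hypothesis. Khammassi, Bordignon, Matta, and Sayed showed that, when the hypothesis is a Markov chain with jump probabilities of order $\varepsilon$, the steady-state error probability vanishes provided that $\delta\to0$ and $\varepsilon/\delta\to0$. Their argument applies a large deviations estimate on a time window without jumps. We give a short and complete proof of the same theorem that needs neither the window nor large deviations. It rests on one scalar inequality between the mean-square errors at two consecutive instants, and it bounds the error probability by $O(\delta+\varepsilon/\delta)$. Replacing the square by another convex function recovers the known rate $O(\varepsilon\log(1/\varepsilon))$.**

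***Index Terms*—Adaptive social learning, Markov chain, tracking, mean-square analysis, consistency.**

## I. Introduction and Background

Social learning is a form of decentralized hypothesis testing in which agents pool their beliefs instead of their data [1]–[3]. There are $K$ agents and a finite set $\Theta$ of hypotheses. At time $i\ge1$, agent $k$ observes $\boldsymbol{x}_{k,i}\in\mathcal X_k$ and uses its likelihoods $L_k(\cdot|\theta)$ to update a probability vector $\boldsymbol\mu_{k,i}$ on $\Theta$. Bold symbols denote random quantities.

The ASL strategy of Bordignon, Matta, and Sayed [4] is designed for a true hypothesis that changes over time. Given an *adaptation parameter* $\delta\in(0,1)$, it performs the updates

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\tag{1}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K[\boldsymbol\psi_{\ell,i}(\theta)]^{a_{\ell k}},\tag{2}$$

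where the matrix $A=[a_{\ell k}]$ is nonnegative and $\sum_\ell a_{\ell k}=1$ for every $k$.

Khammassi, Bordignon, Matta, and Sayed [5] model the true state $\boldsymbol\theta_i^\star$ as an irreducible and aperiodic Markov chain that moves from $\theta$ to $\theta'\ne\theta$ with probability $\varepsilon q_{\theta\theta'}$. The numbers $q_{\theta\theta'}\ge0$ are fixed, and $\varepsilon$ is the *drift parameter*. With $q\triangleq\max_\theta\sum_{\theta'\neq\theta}q_{\theta\theta'}$, we therefore have

$$\mathbb P[\boldsymbol\theta_i^\star\ne\boldsymbol\theta_{i-1}^\star]\le q\varepsilon.\tag{3}$$

The main theorem of [5] states that every agent tracks the state with vanishing error probability when $\delta\to0$ and $\varepsilon/\delta\to0$. The proof sketched there isolates the event that no jump occurs in a window of length proportional to $1/\delta$. It treats this event by adapting the large deviations analysis of [4, Appendix F]. The same authors later showed [6] that ASL can attain the scaling law of the optimal centralized filter, which is $\varepsilon\log(1/\varepsilon)$ [7].

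This work proves the theorem of [5] by examining a single iteration of the algorithm. Several ingredients come from earlier work. The linear recursion for the scaled log-belief ratios is from [4]. Yin and Krishnamurthy [8] used mean-square Lyapunov bounds to study how the least-mean-squares algorithm tracks a slow Markov chain. Centering a network recursion at its noise-free fixed point, and handling the combination step by convexity, are devices from the analysis of diffusion strategies [9], [10].

The general tracking bound in [10, Theorem 1] is not sufficient here. For drifts that are not centered, it has a term of order $\varepsilon/\delta^2$ in our notation. We obtain $\varepsilon/\delta$ by measuring the squared error only on the event that a given hypothesis is true. The error is bounded, so changes of that event cost only $O(\varepsilon)$ per iteration. None of the results in [4]–[10] is invoked in our proofs.

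## II. Assumptions

We work under the six assumptions of [5].

**Assumption 1 (Bounded log-likelihood ratios)** *For some $B>0$ and all $k$, $\theta$, $\theta'$, and $x\in\mathcal X_k$,*

$$\left|\log\frac{L_k(x|\theta)}{L_k(x|\theta')}\right|\le B.\tag{4}$$

□

**Assumption 2 (Statistical model)** *Given the states up to time $i$ and all observations up to time $i-1$, the observations $\boldsymbol x_{1,i},\dots,\boldsymbol x_{K,i}$ are independent, and $\boldsymbol x_{k,i}$ has law $L_k(\cdot|\boldsymbol\theta_i^\star)$.* □

**Assumption 3 (Global identifiability)** *Whenever $\theta\ne\theta'$, the Kullback-Leibler divergence*

$$D_k(\theta,\theta')\triangleq\mathbb E_\theta\left[\log\frac{L_k(\boldsymbol x|\theta)}{L_k(\boldsymbol x|\theta')}\right]\ge0\tag{5}$$

*is nonzero for some agent $k$. Here $\mathbb E_\theta$ denotes expectation under $L_k(\cdot|\theta)$.* □

**Assumption 4 (Positive initial beliefs)** *The given initial vectors $\mu_{k,0}$ have no zero entries.* □

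**Assumption 5 (Connected network)** *Every agent can be reached from every other agent along a path of positive weights.* □

**Assumption 6 (Primitive matrix)** *The matrix $A$ has no eigenvalue of modulus one other than $1$.* □

We use the Perron-Frobenius theorem in the following form [11, Theorem 8.5.1]. Under Assumptions 5 and 6, there is a probability vector $\pi$ such that

$$A\pi=\pi,\qquad\lim_{m\to\infty}[A^m]_{\ell k}=\pi_\ell>0\quad\text{for all }\ell,k.\tag{6}$$

## III. ASL and Rare Transitions

Each agent selects the hypothesis with the largest belief. We count ties as errors, so that the results hold for every tie-breaking rule. The error probability of agent $k$ at time $i$ is then

$$p_{k,i}\triangleq\mathbb P\big[\boldsymbol\mu_{k,i}(\boldsymbol\theta_i^\star)\le\boldsymbol\mu_{k,i}(\theta')\text{ for some }\theta'\ne\boldsymbol\theta_i^\star\big].\tag{7}$$

The next statement is [5, Theorem 1], supplemented with a rate.

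**Theorem 1 (Consistency for small $\varepsilon$)** *Under Assumptions 1–6, there are constants $C,\delta_0>0$, independent of $\varepsilon$ and $\delta$, such that for every agent $k$ and all $\delta\le\delta_0$,*

$$\limsup_{i\to\infty}p_{k,i}\le C\left(\delta+\frac\varepsilon\delta\right).\tag{8}$$

*In particular, if $\delta=\delta_\varepsilon$ satisfies $\delta_\varepsilon\to0$ and $\varepsilon/\delta_\varepsilon\to0$ as $\varepsilon\to0$, then*

$$\lim_{\varepsilon\to0}\limsup_{i\to\infty}p_{k,i}=0.\tag{9}$$

*Proof:* Fix $\theta\ne\theta'$, write $d_k=D_k(\theta,\theta')\in[0,B]$, and set

$$\boldsymbol\lambda_{k,i}=\delta\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')},\qquad\boldsymbol z_{k,i}=\log\frac{L_k(\boldsymbol x_{k,i}|\theta)}{L_k(\boldsymbol x_{k,i}|\theta')}.$$

These quantities are finite by Assumptions 1 and 4. Taking logarithms in (1)–(2) gives

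$$\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}\big[(1-\delta)\boldsymbol\lambda_{\ell,i-1}+\delta\boldsymbol z_{\ell,i}\big].\tag{10}$$

*Step 1 (Centering).* Define

$$h_k=\sum_{m\ge0}\delta(1-\delta)^m\sum_\ell[A^{m+1}]_{\ell k}\,d_\ell\ \in[0,B].\tag{11}$$

Separating the term $m=0$ shows that

$$h_k=\sum_\ell a_{\ell k}\big[(1-\delta)h_\ell+\delta d_\ell\big].\tag{12}$$

By (6) and Assumption 3, the inner sum in (11) tends to $D\triangleq\sum_\ell\pi_\ell d_\ell>0$ as $m\to\infty$. The weights $\delta(1-\delta)^m$ sum to one and are each at most $\delta$. Hence $h_k\to D$ as $\delta\to0$.

Let $\boldsymbol e_{k,i}=\boldsymbol\lambda_{k,i}-h_k$. Subtracting (12) from (10) yields

$$\boldsymbol e_{k,i}=\sum_\ell a_{\ell k}\big[(1-\delta)\boldsymbol e_{\ell,i-1}+\delta(\boldsymbol z_{\ell,i}-d_\ell)\big].\tag{13}$$

Induction on (10) gives $|\boldsymbol\lambda_{k,i}|\le B+(1-\delta)^i\max_\ell|\lambda_{\ell,0}|$. Thus $|\boldsymbol e_{k,i}|\le3B$ for all $k$ after a deterministic time.

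*Step 2 (One iteration).* Let $\boldsymbol I_i$ be the indicator of the event $\{\boldsymbol\theta_i^\star=\theta\}$, and let

$$v_i=\max_k\mathbb E\big[\boldsymbol I_i\,\boldsymbol e_{k,i}^2\big].$$

The observations before time $i$ determine $\boldsymbol e_{\ell,i-1}$. Given these observations and $\boldsymbol\theta_i^\star=\theta$, the variable $\boldsymbol z_{\ell,i}-d_\ell$ has mean zero and variance at most $B^2$, by Assumptions 1 and 2. We apply convexity of the square to the average over $\ell$ in (13) and expand each squared bracket. The cross terms vanish, so for all large $i$,

$$\begin{aligned}v_i&\le(1-\delta)^2\max_\ell\mathbb E\big[\boldsymbol I_i\,\boldsymbol e_{\ell,i-1}^2\big]+B^2\delta^2\\&\le(1-\delta)\,v_{i-1}+9B^2q\varepsilon+B^2\delta^2.\end{aligned}\tag{14}$$

The second line holds because $\boldsymbol e_{\ell,i-1}^2\le9B^2$ and, by (3), $\boldsymbol I_i\ne\boldsymbol I_{i-1}$ with probability at most $q\varepsilon$. Since $v_i$ is bounded, taking the limit superior in (14) gives

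$$\limsup_{i\to\infty}v_i\le B^2\left(\delta+\frac{9q\varepsilon}\delta\right).\tag{15}$$

*Step 3 (Error probability).* If $\boldsymbol\mu_{k,i}(\theta)\le\boldsymbol\mu_{k,i}(\theta')$, then $\boldsymbol e_{k,i}\le-h_k$. For small $\delta$ we have $h_k\ge D/2$, and Markov's inequality gives

$$\mathbb P\big[\boldsymbol\theta_i^\star=\theta,\ \boldsymbol\mu_{k,i}(\theta)\le\boldsymbol\mu_{k,i}(\theta')\big]\le\frac{4v_i}{D^2}.\tag{16}$$

Summing over the finitely many pairs $\theta\ne\theta'$ and using (15) proves (8), and hence (9). ■

Inequality (14) explains both conditions of the theorem. Each iteration removes at least a fraction $\delta$ of the mean-square error, while the observation noise adds $O(\delta^2)$ and the jumps add $O(\varepsilon)$. These effects balance at the level $\delta+\varepsilon/\delta$.

The argument in [5] requires a window length, an estimate of the probability of a jump in the window, and control of the beliefs at the start of the window. It also requires an exponential bound with constants supplied by [4, Appendix F, Lemma 2], the stationary distribution of the chain, and a final tuning of the window against the error exponent. The centering (12) and the inequality (14) replace all of these steps.

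The proof also shows that some hypotheses can be dropped. The state process enters only through (3) and Assumption 2, so it need not be Markov. Independence across agents is never used. Assumption 6 is unnecessary as well, since Step 3 only needs $h_k$ to stay bounded away from zero. To see this, note that Assumption 5 alone provides a positive probability vector with $A\pi=\pi$. Then (12) gives $\sum_k\pi_kh_k=D$, so $h_j\ge D$ for some agent $j$. Applying $h_k\ge(1-\delta)a_{\ell k}h_\ell$ along a shortest path from $j$ yields $h_k\ge[(1-\delta)a_{\min}]^{K-1}D$, where $a_{\min}$ is the smallest positive weight.

Theorem 1 is now fully proved. The intermediate estimate [5, Eq. (17)] contains the further information that the contribution of the noise is exponentially small in $1/\delta$. The same three steps give a bound of this type when the square is replaced by a different function. We do not attempt to optimize the exponent.

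**Theorem 2 (Exponentially small noise term)** *Under Assumptions 1–6, there are constants $c,C',\delta_1>0$, independent of $\varepsilon$ and $\delta$, such that for every agent $k$ and all $\delta\le\delta_1$,*

$$\limsup_{i\to\infty}p_{k,i}\le C'\left(e^{-c/\delta}+\frac\varepsilon\delta\right).\tag{17}$$

*For $\delta_\varepsilon=c/\log(1/\varepsilon)$, the right-hand side is $O(\varepsilon\log(1/\varepsilon))$.*

*Proof:* Fix $\theta\ne\theta'$, and replace $d_\ell$ by twice the Bhattacharyya distance [12]:

$$b_\ell=-2\log\mathbb E_\theta\big[e^{-\boldsymbol z_{\ell,i}/2}\big].$$

Assumption 1 gives $b_\ell\le B$. The Cauchy-Schwarz inequality gives $b_\ell\ge0$, with equality only if the two likelihoods define the same law. Thus $\beta\triangleq\sum_\ell\pi_\ell b_\ell>0$, and Step 1 holds with $b_\ell$ and $\beta$ in place of $d_\ell$ and $D$. With $h_k$ and $\boldsymbol e_{k,i}$ redefined accordingly, set

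$$\varphi(u)=\log\left(1+e^{-(u+\beta/2)/(2\delta)}\right),\qquad v_i=\max_k\mathbb E\big[\boldsymbol I_i\,\varphi(\boldsymbol e_{k,i})\big].$$

The function $\varphi$ is positive, decreasing, and convex, and it satisfies

$$\varphi(0)\le e^{-\beta/(4\delta)},\qquad\varphi(-3B)\le\frac{1+2B}\delta,\qquad\varphi(-3\beta/4)\ge\frac\beta{8\delta}.\tag{18}$$

By construction, $\mathbb E_\theta[e^{-(\boldsymbol z_{\ell,i}-b_\ell)/2}]=1$. Concavity of the logarithm, followed by convexity of $\varphi$, therefore gives for every real $u$

$$\mathbb E_\theta\,\varphi\big((1-\delta)u+\delta(\boldsymbol z_{\ell,i}-b_\ell)\big)\le\varphi\big((1-\delta)u\big)\le(1-\delta)\varphi(u)+\delta\varphi(0).\tag{19}$$

As in Step 2, we apply convexity to the average in (13), use (19) conditionally with $u=\boldsymbol e_{\ell,i-1}$, and replace $\boldsymbol I_i$ by $\boldsymbol I_{i-1}$. For all large $i$, this yields

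$$v_i\le(1-\delta)v_{i-1}+q\varepsilon\,\varphi(-3B)+\delta\varphi(0).\tag{20}$$

For small $\delta$ we have $h_k\ge3\beta/4$, so the probability in (16) is at most $v_i/\varphi(-3\beta/4)$. By (18) and (20), its limit superior is at most

$$\frac8\beta\left(\delta e^{-\beta/(4\delta)}+(1+2B)\frac{q\varepsilon}\delta\right).$$

Summing over the pairs proves (17), with $c$ equal to the smallest value of $\beta/4$. ■

## IV. Illustrative Examples

We first illustrate the centering. Consider two agents with $a_{12}=a_{21}=a\in(0,1)$, and let $\rho=1-2a$. Suppose that only agent 1 can distinguish $\theta$ from $\theta'$, so that $d_1=d>0$ and $d_2=0$. Adding and subtracting the two equations in (12) gives

$$h_1=\frac d2\left(1+\frac{\rho\delta}{1-\rho+\rho\delta}\right),\qquad h_2=\frac d2\left(1-\frac{\rho\delta}{1-\rho+\rho\delta}\right).\tag{21}$$

Both values approach $D=d/2$, although agent 2 has no information of its own. The systematic difference between the agents is absorbed into $h_1$ and $h_2$. For this reason the proof needs no separate estimate of network disagreement.

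Next, Table I evaluates the two bounds for the three adaptation parameters simulated in [5] and for the choice made in Theorem 2. The last row recovers the achievability of the scaling law in [6].

TABLE I: Order of the upper bounds on the steady-state error probability.

| $\delta_\varepsilon$ | Theorem 1 | Theorem 2 |
|---|---|---|
| $\varepsilon^{2/3}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ |
| $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |
| $1/\log(1/\varepsilon)$ | $1/\log(1/\varepsilon)$ | $\varepsilon^c+\varepsilon\log(1/\varepsilon)$ |
| $c/\log(1/\varepsilon)$ | $1/\log(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |

## V. Concluding Remarks

The consistency of ASL under rare transitions follows from the single inequality $v_i\le(1-\delta)v_{i-1}+O(\delta^2+\varepsilon)$. Its derivation uses the boundedness of the scaled log-belief ratios, the convexity of the square, and the probability of a jump in one step. The argument therefore also covers correlated agents, periodic combination matrices, and state processes that are not Markov.
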